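# A Complexity Threshold for Locating Small Infeasible Constraint Sets, Attained by Elastic Filtering

Claude

*Autonomous unpublished manuscript*

**An infeasible system of $m$ linear inequalities of rank $n$ always contains an irreducibly inconsistent system (IIS) of at most $n+1$ constraints. We ask when an efficient algorithm can guarantee a smaller one. Let $s$ be the size of the smallest IIS and let $g=m-n$. The elastic filter of Chinneck and Dravnieks, run with all constraints elastic and with basic solutions, leads to an IIS of at most $sg$ constraints. We prove that the exponent of this bound is optimal unless P = NP. Suppose that $s\le m^\alpha$ and $g\le m^\beta$ for fixed $\alpha,\beta\in(0,1)$. If $\alpha+\beta<1$, the filter discards almost the whole model. If $\alpha+\beta>1$, it is NP-hard to save even one constraint on the bound $n+1$, although $n$ is then almost $m$. Under the randomized exponential time hypothesis we locate the threshold to within a factor $2^{O((\log\log m)^2)}$, and we show that $s$ cannot be approximated in polynomial time within $n/2^{C(\log\log n)^2}$ for some constant $C$.**

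*Subject classifications: Programming, linear: theory, infeasibility analysis. Analysis of algorithms: computational complexity.*

---

An IIS helps a modeller only if it is short enough to read. Minimality does not ensure this, since one model can contain IISs of very different sizes.

Chinneck and Dravnieks [6] introduced the deletion, elastic and sensitivity filters. On one of their test problems, two methods returned IISs of 44 and 152 bounds, and they asked whether the algorithms should be steered toward the smaller sets. They also proved that the elastic filter solves at most $s+1$ LPs, where $s$ is the size of a smallest IIS. Chinneck [5] later studied heuristics for obtaining IISs with few rows.

Amaldi, Pfetsch and Trotter [1] showed that $s$ is NP-hard to approximate within any constant. They also excluded a factor $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms. This is the strongest published bound for the problem that we know of; Fischetti [7] reviews the recent literature. Polynomial-factor hardness has lately been proved for the related nearest codeword and closest vector problems (see Gao [9]). Those results concern finite fields and lattices.

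Hardt and Moitra [12] found an algorithmic threshold for recovering a subspace that contains many of a given set of points, with hardness based on the small set expansion hypothesis. Our threshold has a similar form, but it concerns nonnegative dependencies.

This article measures the difficulty of the problem by $s$ together with the *corank* $g=m-n$. The iteration bound of [6] easily yields an IIS of size at most $sg$. Our contribution is a matching lower bound. For systems with $s\le m^\alpha$ and $g\le m^\beta$, where $\alpha,\beta\in(0,1)$ are fixed, the results are as follows.

| Range | Size found by filtering | Size that is NP-hard to guarantee |
|---|---|---|
| $\alpha+\beta\le1$ | at most $m^{\alpha+\beta}$ | $m^{\alpha+\beta-\varepsilon}$, for any fixed $\varepsilon>0$ |
| $\alpha+\beta>1$ | at most $n+1$ | $n$ |

The randomized exponential time hypothesis gives more. Hardness then begins at $sg=m\,2^{O((\log\log m)^2)}$. Moreover, a model with an IIS of only $2^{O((\log\log m)^2)}$ constraints cannot be distinguished in polynomial time from one in which every IIS contains $(1-o(1))m$ constraints.

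The reduction does not use the PCP theorem, but several of its ingredients are borrowed. The consistency equations are those of Sherali and Adams [14]. Decoding a solution from short lists of locally consistent values is in the spirit of Barto and Kozik [2]. Umans [16] used dispersers to amplify gaps in minimum-weight problems. Our main tool is the lossless expander of Guruswami, Umans and Vadhan [11].

Section 2 gives the upper bounds. Sections 3–5 develop the parts of the reduction, and Section 6 integrates them.

## 1. Small IISs and the Corank

We consider rational systems $Ax\le b$ with $m$ rows and $n$ columns. Bounds on variables are counted among the rows. Removing a dependent column changes the feasibility of no subsystem, so we assume that $A$ has rank $n$. Logarithms are to base 2.

DEFINITION. An *IIS* is an infeasible subsystem all of whose proper subsystems are feasible. The smallest cardinality of an IIS is $s$. The *corank* is $g=m-n$.

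By Helly's theorem, every IIS has at most $n+1$ members. Thus $s=n+1$ means that all IISs have the largest possible size.

DEFINITION. A *certificate* in a subspace $V\subseteq\mathbb R^m$ is a nonzero nonnegative vector of $V$. Its *weight* is the number of its nonzero entries.

The following is a form of the correspondence used by Gleeson and Ryan [10].

LEMMA 1. *Let the columns of $A$ be a basis of $V^\perp$. The system $Ax\le-\mathbf 1$ has corank $\dim V$. It is infeasible exactly when $V$ contains a certificate, and then $s$ is the least weight of a certificate.*

*Proof.* By Farkas' lemma, a set of rows is infeasible exactly when it contains the support of a nonzero $y\ge0$ with $A^Ty=0$. ■

## 2. Elastic Filtering with Basic Solutions

We make two choices in the algorithm of [6]: all constraints, including bounds, start out elastic, and the LP solutions are basic.

**The Fully Elastic Filter**

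1. Replace each row $A_ix\le b_i$ by $A_ix-v_i\le b_i$, $v_i\ge0$.
2. If the current LP is infeasible, go to Step 4. Otherwise find a vertex minimizing $\sum v_i$.
3. Enforce every row with $v_i>0$ by deleting its variable $v_i$. Go to Step 2.
4. Apply the deletion filter to the enforced rows: discard each in turn if the remaining ones are still infeasible.

OUTPUT: an IIS.

### 2.1. Theorems and Discussion

THEOREM 2. *The fully elastic filter can be run in polynomial time, and it returns an IIS of at most $\min(sg,\,n+1)$ constraints.*

*Proof.* Suppose $k$ rows are still elastic. The LP has $n+k$ variables, and its feasible region is pointed because $A$ has rank $n$. At a vertex, at least $n+k$ inequalities are tight. An enforced row supplies at most one of them. An elastic row supplies at most two, and at most one if $v_i>0$. Hence at least $n$ rows are enforced or have $v_i=0$, so Step 3 enforces at most $g$ new rows.

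The point $x$ violates some member of a fixed smallest IIS, and that member is newly enforced. Step 3 is therefore executed at most $s$ times. ■

Sampling reaches a logarithmic factor further, as it does for linear equations [3].

OBSERVATION 3. *If $s\le n/2$, an IIS of at most $n$ constraints can be found with an expected $4^{sg/n}+n$ feasibility tests or fewer.*

*Proof.* Delete $g$ random rows. A fixed smallest IIS survives with probability at least $(1-s/n)^g\ge4^{-sg/n}$. Repeat until the $n$ remaining rows are infeasible, then apply the deletion filter. ■

## 3. A Single Stage

Let $\varphi$ be a 3-CNF formula. By adding unused variables, assume that it has $N=2^\nu\ge4$ variables and at most $N$ clauses. Assignments are vectors $z\in\mathbb F_2^N$. We build a system of local distributions that must have large support when $\varphi$ is unsatisfiable.

THEOREM 4 (Guruswami, Umans and Vadhan). *Let $1\le t\le N$ and $\eta\ge1$ be integers. Put $q=2^\eta N^7$, $K=2^{\eta t}$ and $\epsilon=N^{-5}$. There are explicit $\mathbb F_2$-linear maps $C_p:\mathbb F_2^N\to\mathbb F_q^t$, for $p\in\mathbb F_q$, such that*

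$$\operatorname{avg}_p|C_p(X)|\ge(1-\epsilon)|X|\qquad\text{whenever }|X|\le K.\tag{1}$$

*Proof.* Read $z$ as a polynomial of degree less than $N$ over $\mathbb F_q$. Let $E$ be irreducible of degree $N$; it can be found in deterministic polynomial time [15]. With $h=2^\eta$, put

$$C_p(z)=\big((z^{h^i}\bmod E)(p)\big)_{0\le i<t}.$$

Theorem 3.3 of [11] states that $\sum_p|C_p(X)|\ge\big(q-(N-1)(h-1)t\big)|X|$ for $|X|\le h^t$. This gives (1). The maps are $\mathbb F_2$-linear because $h$ is a power of two, as noted by Cheraghchi [4]. ■

**The Stage Construction**

DEFINITIONS.

i. $\mathcal L$ consists of the maps $C_p$ and, for each clause, the projection $\pi$ onto its variables.

ii. An *interval* is $[N]=\{1,\dots,N\}$ or a set obtained from it by repeated halving. The vector $z_I$ agrees with $z$ on $I$ and is zero elsewhere.

iii. A *probe* is a formal variable whose values are bit strings of a fixed length. For every $L\in\mathcal L$ and interval $I$ there is a probe $[L,I]$, whose intended value is $Lz_I$.

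RULES.

1. If $I'$ and $I''$ are the halves of $I$, then $[L,I]=[L,I']+[L,I'']$.
2. If $I=\{i\}$ and $L,L'\in\mathcal L$, then $([L,I],[L',I])$ is $(0,0)$ or $(Le_i,L'e_i)$, where $e_i$ is the unit vector.
3. The value of $[\pi,[N]]$ satisfies the clause of $\pi$.

The intended values of a satisfying assignment obey all the rules.

DEFINITION. A *local solution* gives, for each set of at most five probes, a probability distribution on their joint values. Each distribution is supported on values obeying all rules within its set, and the distributions agree on common subsets.

Thus any event involving at most five probes has a well-defined probability.

### 3.1. Theorems and Discussion

LEMMA 5. *If $\varphi$ is unsatisfiable, then in every local solution some probe $[C_p,I]$ takes at least $K/4$ values with positive probability.*

*Proof.* Let $W_{p,I}$ be the support of $[C_p,I]$, and suppose that $|W_{p,I}|<K/4$ for all $p$ and $I$. Put $\delta_0=2\epsilon$ and $\delta_{j+1}=8\delta_j+\epsilon$. For each interval $I$ of length $2^j$ we construct *decoders* $D_{p,I}:\mathbb F_q^t\to\mathbb F_2^N$ such that

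$$\operatorname{avg}_p\Pr\big\{[L,I]\ne L\,D_{p,I}([C_p,I])\big\}\le\delta_j\qquad\text{for every }L\in\mathcal L.\tag{2}$$

For $I=\{i\}$, decode zero as $0$ and everything else as $e_i$. By Rule 2, an error is possible only if $C_pe_i=0$. By (1) with $X=\{0,e_i\}$, this holds for at most a fraction $2\epsilon$ of the $p$.

Now suppose that (2) holds with error $\delta$ for the halves $I',I''$ of $I$. For $u\in\mathbb F_q$ define the random vector

$$Z_u=D_{u,I'}([C_u,I'])+D_{u,I''}([C_u,I'']).$$

Apply Rule 1 in the joint distribution of the five probes $[C_u,I']$, $[C_u,I'']$, $[L,I']$, $[L,I'']$, $[L,I]$. This gives

$$\operatorname{avg}_u\Pr\{[L,I]\ne LZ_u\}\le2\delta\qquad\text{for every }L\in\mathcal L.\tag{3}$$

Let $\mu$ be the law of $Z_u$ when $u$ is uniform. Let $X$ be the set of all $z$ such that $C_pz\in W_{p,I}$ for at least half of the $p$.

*The set $X$ is small.* If $X'\subseteq X$ had exactly $K$ elements, then

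$$\operatorname{avg}_p|C_p(X')|\le\operatorname{avg}_p\Big(|W_{p,I}|+\#\{z\in X':C_pz\notin W_{p,I}\}\Big)<\frac K4+\frac K2,$$

contradicting (1). Hence $|X|<K$.

*The set $X$ carries most of $\mu$.* By (3) with $L=C_p$, we have $\mu\{z:C_pz\notin W_{p,I}\}\le2\delta$ for each $p$. Averaging over $p$ gives $\mu(X)\ge1-4\delta$.

*Decoding on $X$.* List $X$ as $z^1,z^2,\dots$ in order of nonincreasing $\mu$. Let $D_{p,I}(a)$ be the first $z^i$ with $C_pz^i=a$, or zero if there is none. Among $z^1,\dots,z^k$, exactly $|C_p(\{z^1,\dots,z^k\})|$ vectors are recovered from their images. By (1), this number is at least $(1-\epsilon)k$ on average, for every $k\le|X|$. Summation by parts shows that the average recovered mass is at least $(1-\epsilon)\mu(X)$. Therefore

$$\operatorname{avg}_p\ \mu\{z:D_{p,I}(C_pz)\ne z\}\le4\delta+\epsilon.\tag{4}$$

Consider the joint distribution of $[C_u,I']$, $[C_u,I'']$, $[L,I]$ and $[C_p,I]$. The event in (2) implies at least one of

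$$[L,I]\ne LZ_u,\qquad [C_p,I]\ne C_pZ_u,\qquad D_{p,I}(C_pZ_u)\ne Z_u.$$

Average over independent $u$ and $p$. By (3) and (4), the total probability is at most $8\delta+\epsilon$. This completes the induction.

Finally, $\delta_\nu<3\cdot8^\nu\epsilon=3/N^2$. Choose $p$ uniformly and decode the probe $[C_p,[N]]$. By (2) and Rule 3, the resulting random assignment violates any given clause with probability at most $\delta_\nu$. Since $N\delta_\nu<1$, some assignment satisfies $\varphi$, a contradiction. ■

### 3.2. Main Probes

We want a probe that takes a large fraction of all its possible values. There are two versions of a stage with parameter $t$. Each designates some *main probes*, of a common length $\ell$.

**Version D (deterministic).** Take $\eta=t\nu$. The main probes are the $[C_p,I]$, so $\ell=t(t+7)\nu$. Put $\lambda=N^{10t}$.

**Version R (randomized).** Take $\eta=\nu$ and $\ell=t\nu$, so that $K=2^\ell$ and $C_p$ has $8\ell$ output bits. Choose independent, uniformly random functions $H_1,\dots,H_{9\ell}:\{0,1\}^{8\ell}\to\{0,1\}^\ell$. Add main probes $[j,p,I]$, with the rule $[j,p,I]=H_j([C_p,I])$. Put $\lambda=N^{14}$.

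LEMMA 6. *A stage has at most $\lambda$ probes, each of length at most $8\ell$. If $\varphi$ is unsatisfiable, then in every local solution some main probe takes at least $2^\ell/\lambda$ values. In Version R the last assertion holds with probability at least $1-2^{-N/2}$ over the functions $H_j$.*

*Proof.* There are at most $2N(q+N)$ probes $[L,I]$. Version R multiplies this bound by at most $1+9\ell\le10N^2$. The first assertion follows.

In Version D, apply Lemma 5 and note that $K/4=2^\ell/(4N^{7t})$.

In Version R, fix a set $W$ of $K/4$ strings of length $8\ell$. A random function maps $W$ into some set of at most $K/32$ values with probability at most $2^K\,32^{-K/4}=2^{-K/4}$. There are at most $2^{2\ell K}$ sets $W$. Hence, except with probability

$$2^{2\ell K-9\ell K/4}\le2^{-N/2},$$

every such $W$ has $|H_j(W)|>K/32$ for some $j$. Apply this inside the support given by Lemma 5. ■

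## 4. Stacking the Stages

One stage forces about $2^\ell$ nonzero entries, but its tables may have $2^{40\ell}$ entries. To remove this loss we condition on a main probe and run a further stage. The stages shrink geometrically, so the space occupied by the working probes of one stage is later filled by the main probes of its successors.

**The Stacking Construction**

DEFINITIONS.

i. Fix an integer $0\le\kappa\le\nu$. Take $k=160(\kappa+1)$ stages of the same version, with disjoint sets of probes. The first 160 have $t=2^\kappa$, the next 160 have $t=2^{\kappa-1}$, and so on down to $t=1$.

ii. Stage $i$ has parameters $\ell_i$ and $\lambda_i$. Put $r=\sum_i\ell_i$.

iii. A *context of depth $i$* consists of one main probe from each of the stages $1,\dots,i$.

iv. A *scope* is the union of a context of depth $i-1$ and a set of at most five probes of stage $i$, for some $1\le i\le k$. In particular, every context is a scope, including the empty one.

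STEPS.

1. Create a real coordinate $y_{Q,a}$ for every scope $Q$ and every assignment $a$ of values to its probes. Let $m_0$ be the number of coordinates.
2. Impose $y_{Q,a}=0$ whenever $a$ breaks a rule.
3. For all scopes $Q\subsetneq Q'$, impose $y_{Q,a}=\sum_{a'}y_{Q',a'}$, summed over the extensions $a'$ of $a$.

OUTPUT: the solution space $V_0\subseteq\mathbb R^{m_0}$.

### 4.1. Theorems and Discussion

Put

$$\Lambda=k\,N^{320}\prod_{i=1}^k\lambda_i(\lambda_i+1)^5.$$

THEOREM 7. *We have $2^r\le m_0\le\Lambda2^r$. If $\varphi$ is satisfiable, $V_0$ contains a certificate of weight at most $\Lambda$. If $\varphi$ is unsatisfiable, every certificate in $V_0$ has weight at least $m_0/\Lambda$. In Version R the last assertion holds with probability $1-o(1)$ as $N\to\infty$.*

*Proof.* The number of scopes is at most $\Lambda_0=k\prod_i(\lambda_i+1)^5$. A scope ending in stage $i$ has total length at most $\sum_{j<i}\ell_j+40\ell_i$.

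If stage $i$ has $t>1$, it is followed by 160 stages whose lengths are at least $\ell_i/4$. The total length of the scope is then at most $r$. If it has $t=1$, then $40\ell_i\le320\nu$. Consequently

$$m_0\le\Lambda_0N^{320}2^r.\tag{5}$$

A context of depth $k$ has $2^r$ assignments, so $m_0\ge2^r$.

Given a satisfying assignment, put $y_{Q,a}=1$ if $a$ lists the intended values, and $y_{Q,a}=0$ otherwise. This certificate has one nonzero entry for each scope.

Now let $\varphi$ be unsatisfiable, and suppose that the conclusion of Lemma 6 holds for every stage. In Version R this fails with probability at most $k2^{-N/2}=o(1)$. Let $y$ be a certificate. Call $(Q,a)$ *live* if $Q$ is a context and $y_{Q,a}>0$. The empty context is live, because the entries of every scope sum to its single entry.

Let $(Q,a)$ be live at depth $i-1$. As $Q'$ ranges over the sets of at most five probes of stage $i$, the numbers

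$$y_{Q\cup Q',(a,a')}\big/y_{Q,a}$$

form a local solution of that stage. By Lemma 6, $(Q,a)$ has at least $2^{\ell_i}/\lambda_i$ live extensions of depth $i$. Different pairs have different extensions. There are therefore at least $2^r/\prod_i\lambda_i$ live pairs of depth $k$, and by (5) this number is at least $m_0/\Lambda$. ■

### 4.2. Time Complexity of Stacking

The equations can be written down in time polynomial in $m_0$. We use two settings, in which all implied constants are absolute.

In Version D we have $r=\Theta(4^\kappa\nu)$ and $\log\Lambda=O(2^\kappa\nu)$. For constant $\kappa$, the size $m_0$ is polynomial in $N$, and

$$\Lambda\le m_0^{\,O(2^{-\kappa})}.\tag{6}$$

In Version R we take $\kappa=\lfloor\nu/2\rfloor$. Then

$$\log m_0=\Theta(\nu\sqrt N),\qquad\log\Lambda=O(\nu^2)=O\big((\log\log m_0)^2\big).\tag{7}$$

## 5. Spreading and Enlarging

When $\varphi$ is unsatisfiable, a certificate in $V_0$ occupies at least a fraction $1/\Lambda$ of the coordinates. We now make it occupy almost all of them.

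### 5.1. Spreading

We append sums of coordinates. This leaves the dimension unchanged, and nonnegativity prevents cancellation in the sums.

DEFINITION. A *$(w,f)$-hitter* is a list $S_1,\dots,S_M$ of subsets of $[m_0]$, each of size at most $w$, such that every set of at least $m_0/(2\Lambda)$ coordinates is disjoint from at most $f$ members of the list.

LEMMA 8. *Let $M\ge m_0$ be a power of two. The following can be constructed in time polynomial in $M$ and $\Lambda$.*

*(R) A $(w,m_0)$-hitter with $w=2\Lambda\lceil\ln 4M\rceil$, with success probability at least $1-2^{-m_0}$.*

*(D) For fixed $\rho>0$, deterministically, a $(w,f)$-hitter with $f=O(m_0^{1+\rho})$ and $w\le(\Lambda\log M)^c$, where $c$ depends only on $\rho$.*

*Proof.* For (R), form each $S_j$ from $w$ independent uniform samples. It misses a given set of at least $m_0/(2\Lambda)$ coordinates with probability at most $1/(4M)$. The probability that some such set is missed by $m_0$ members is at most $2^{m_0}M^{m_0}(4M)^{-m_0}=2^{-m_0}$.

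For (D), put $u=\lceil\log m_0\rceil$ and $f=2^{\lceil(1+\rho)u\rceil}$. The claim is trivial if $f\ge M$. Otherwise we use Theorem 1.5 of [11], which gives explicit extractors that extract any fixed fraction, less than one, of the min-entropy. Their seed length is of the order of the logarithm of the input length plus the logarithm of the inverse error. Thus there is a polynomial-time map

$$\mathrm{Ext}:[M]\times\{0,1\}^d\to\{0,1\}^u,\qquad d=O_\rho(\log\log M+\log\Lambda),$$

with the following property. If the first argument is uniform on a set of at least $f$ elements and the second is independent and uniform, the output is within $1/(8\Lambda)$ of uniform in total variation.

Embed $[m_0]$ in $\{0,1\}^u$, and let $S_j$ consist of the values of $\mathrm{Ext}(j,\cdot)$ that lie in $[m_0]$. A set of at least $m_0/(2\Lambda)$ coordinates has density at least $1/(4\Lambda)$. It therefore cannot be missed by $f$ members. ■

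Given a hitter, call a coordinate *heavy* if it belongs to more than $2\Lambda wM/m_0$ members. Let $S_j'$ be $S_j$ without its heavy coordinates. Put $m=m_0+M$ and

$$V_1=\Big\{\Big(y,\ \sum_{i\in S'_1}y_i,\ \dots,\ \sum_{i\in S'_M}y_i\Big):y\in V_0\Big\}\subseteq\mathbb R^m.$$

LEMMA 9. *If $V_0$ has a certificate of weight at most $\Lambda$, then $V_1$ has one of weight at most $3\Lambda^2wM/m_0$. If all certificates in $V_0$ have weight at least $m_0/\Lambda$, then every certificate in $V_1$ has at most $m_0+f$ zero entries.*

*Proof.* Each nonzero entry of $y$ contributes to at most $2\Lambda wM/m_0$ sums. This gives the first claim.

For the second, the first block $y$ of a certificate in $V_1$ is a certificate in $V_0$. Fewer than $m_0/(2\Lambda)$ coordinates are heavy, so $y$ is positive on at least $m_0/(2\Lambda)$ other coordinates. Hence at most $f$ of the sums vanish. ■

### 5.2. Enlarging

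To reach the exact value $n+1$, we add generic directions to the subspace. The explicit choice follows the rank-preserving matrices of Gabizon and Raz [8].

LEMMA 10. *Given a rational subspace $V_1\subseteq\mathbb R^m$ and an integer $g$ with $\dim V_1<g<m$, one can construct in polynomial time a subspace $V\supseteq V_1$ of dimension $g$ in which every vector with at least $g$ zero entries belongs to $V_1$.*

*Proof.* Let $B$ be an integer basis matrix of $V_1$, with entries of absolute value at most $B_0\ge1$. Put $d=g-\dim V_1$. Let $W$ be the $m\times d$ matrix with entries $W_{ij}=\theta^{ij}$, where $\theta$ is for the moment an indeterminate.

Fix a set $Z$ of $g$ rows. Choose columns $B'$ of $B$ whose restrictions to $Z$ form a basis of the restriction of $V_1$ to $Z$; say there are $d'$ of them. Choose $d'+d\le g$ rows of $Z$ on which $B'$ still has rank $d'$. Let $P(\theta)$ be the determinant of $[B'\ W]$ on these rows.

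We claim that $P$ is not the zero polynomial. On these rows, the left kernel of $B'$ has a basis $u_1,\dots,u_d$ whose last nonzero entries lie in rows $i_1<\dots<i_d$. Entry $j$ of $u_a^TW$ has degree $j\,i_a$. By the strict rearrangement inequality, the diagonal product is the only term of highest degree in the determinant of the matrix with rows $u_a^TW$. That matrix is thus nonsingular, and the claim follows.

The coefficients of $P$ are integers of absolute value at most $m!\,B_0^m$. By Cauchy's root bound, $\theta=m!\,B_0^m+2$ is not a root, whatever the choice of $Z$. Fix this value and let $V$ be spanned by the columns of $B$ and $W$. All entries have polynomial bit length.

If $v\in V_1$ and $v+Wc$ vanishes on $Z$, then $P(\theta)\ne0$ forces $c=0$. This proves the assertion about zero entries, and it also shows that $\dim V=g$. ■

## 6. The Integrated Reduction

**The Reduction**

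INPUT: a formula $\varphi$, a version (D or R), and parameters $\kappa$ and $M$ (and $\rho$ in Version D).

1. Construct $V_0$. Use linear programming to test whether it contains a certificate. If it does not, report that $\varphi$ is unsatisfiable and stop.
2. Construct the corresponding hitter of Lemma 8, and form $V_1$.
3. Put $g=m_0+f+1$ and enlarge $V_1$ to $V$ by Lemma 10.

OUTPUT: the system $Ax\le-\mathbf1$ associated with $V$ by Lemma 1.

### 6.1. Theorems and Discussion

Our parameters will always give $g<m$ for large $N$. The output is infeasible and has corank $g$. By Theorem 7 and Lemma 9,

$$\varphi\text{ satisfiable}\ \Longrightarrow\ s\le3\Lambda^2wM/m_0.\tag{8}$$

Suppose instead that $\varphi$ is unsatisfiable. A certificate in $V$ with at least $g$ zeros would lie in $V_1$, where certificates have at most $g-1$ zeros. Every certificate therefore has weight at least $m-g+1=n+1$, and so

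$$\varphi\text{ unsatisfiable}\ \Longrightarrow\ s=n+1.\tag{9}$$

In Version R, (8) always holds and (9) holds except with probability $o(1)$.

THEOREM 11. *Fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta>1$. Among infeasible systems with $g\le m^\beta$, it is NP-hard to distinguish $s\le m^\alpha$ from $s=n+1$. If all data are also required to lie in $\{0,1,-1\}$, it is NP-hard to distinguish $s\le m^\alpha$ from $s\ge m-m^\beta$.*

*Proof.* Since $\alpha+\beta>1$, there is a rational $\gamma$ with

$$1/\beta<\gamma<1/(1-\alpha).$$

Choose a rational $\rho>0$ with $1+\rho<\gamma\beta$. Use Version D, with $M$ a power of two satisfying $m_0^\gamma\le M<2m_0^\gamma$. Then $g=O(m_0^{1+\rho})=o(m^\beta)$.

By (6) and Lemma 8, the bound in (8) is at most $m_0^{\gamma-1+O_\rho(2^{-\kappa})+o(1)}$. Since $\gamma-1<\gamma\alpha$, a sufficiently large constant $\kappa$ makes this less than $m^\alpha$ for large $N$. The reduction runs in polynomial time.

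If Step 1 stops, output instead the constraints $x_j\le-1$ for $1\le j<m$, together with $-\sum_jx_j\le-1$. This system has $g=1$ and $s=m=n+1$.

For the second assertion, omit Step 3. The equations defining $V_1$ have coefficients in $\{0,1,-1\}$, and a maximal independent subset of them supplies the columns of $A$. The corank is at most $m_0$. If $\varphi$ is unsatisfiable, Lemma 9 gives $s\ge m-m_0-f\ge m-m^\beta$. ■

A proposed IIS can be checked in polynomial time. Hence an algorithm that found an IIS of at most $n$ constraints whenever $s\le m^\alpha$ would make the first distinction.

COROLLARY 12. *Fix $\alpha,\beta>0$ with $\alpha+\beta\le1$, and fix $0<\varepsilon<\beta$. Among infeasible systems with $g\le m^\beta$, it is NP-hard to distinguish $s\le m^\alpha$ from $s>m^{\alpha+\beta-\varepsilon}$.*

*Proof.* Choose a rational $c$ with $\max(\alpha,\beta,\alpha+\beta-\varepsilon)<c<\alpha+\beta$. Take a system with $m'$ rows from Theorem 11, for the exponents $\alpha/c$ and $\beta/c$. Add constraints $x_j\le0$, each on a new variable, until there are $m=\lceil(m')^{1/c}\rceil$ rows. Neither $s$ nor $g$ changes. Thus $g\le m^\beta$, and for large $m$ the two cases become $s\le m^\alpha$ and $s\ge m'/2\ge m^c/4$. ■

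For the last theorem we assume that satisfiability of our formulas has no bounded-error randomized algorithm with running time $2^{o(N)}$. By the sparsification lemma [13], this follows from the randomized exponential time hypothesis.

THEOREM 13. *Assume the randomized exponential time hypothesis. There is an absolute constant $C$ such that, with $F(m)=2^{C(\log\log m)^2}$, no bounded-error randomized polynomial-time algorithm does either of the following.*

*(i) Among infeasible systems with $g\le m/\log m$, distinguish $s\le F(m)$ from $s=n+1$.*

*(ii) For some fixed $\beta\in(0,1)$, among infeasible systems with $m^{\beta/2}\le g\le m^\beta$, distinguish $sg\le mF(m)$ from $s=n+1$.*

*In particular, there is a constant $C'$ such that $s$ cannot be approximated in polynomial time within a factor $n/2^{C'(\log\log n)^2}$.*

*Proof.* Use Version R with $\kappa=\lfloor\nu/2\rfloor$. Then $g=2m_0+1\le3m_0$.

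For (i), take $M$ between $6m_0\log m_0$ and $12m_0\log m_0$. For large $N$ we have $\log m\le2\log m_0$, so $g\le m/\log m$. By (7), the bound in (8) is at most

$$36\Lambda^2w\log m_0=2^{O((\log\log m)^2)}.$$

For (ii), we may replace the exponent $3/(2\beta)$ by a nearby rational $\gamma$ with $1/\beta<\gamma<2/\beta$, and take $M=\Theta(m_0^\gamma)$. Then $g=\Theta(m^{1/\gamma})$ lies in the required range, and (8) gives $sg\le9\Lambda^2w\,m$. For large $N$ we have $w\le\Lambda^2$, so (7) gives the required bound with $C$ independent of $\beta$.

In both cases $m=2^{O(\nu\sqrt N)}$. A polynomial-time distinguisher would decide $\varphi$ in randomized time $2^{o(N)}$.

The final assertion follows from (i), where $n=(1-o(1))m$. ■

These results also apply when only functional constraints are counted, as in the filters of [6]. Writing each variable as a difference of two nonnegative variables leaves the infeasible sets of rows unchanged. Here $m$, $n$ and $g$ continue to refer to the original system.

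### 6.2. Example: A Nearly Square Model

Consider models with $g\le m^{0.1}$. If such a model has an IIS of at most $m^{0.8}$ constraints, elastic filtering returns one of at most $m^{0.9}$. Guaranteeing $m^{0.89}$ is NP-hard.

Now weaken the promise to an IIS of at most $m^{0.91}$ constraints. The conflict still involves a vanishing fraction of the model. Yet, unless P = NP, every polynomial-time method for isolating an IIS sometimes returns one that omits fewer than $m^{0.1}$ constraints.

## 7. Conclusions and Future Research

Unless P = NP, the guarantee $\min(sg,n+1)$ of elastic filtering followed by deletion filtering has the best possible exponent. When $\alpha+\beta>1$, it cannot be improved even by one constraint. These are worst-case statements and do not limit what heuristics can achieve on typical models.

Two questions remain. First, for $g\le m/2$ and $s\le n/2$, Observation 3 beats the bound $n+1$ in expected polynomial time when $sg/m=O(\log m)$. Theorem 13 gives hardness at $sg/m=2^{O((\log\log m)^2)}$. The difference arises because each of the $O(\log\log m)$ stages loses a polylogarithmic factor, and we do not know which bound is closer to the truth.

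Second, the exact conclusion $s=n+1$ uses the large coefficients of Lemma 10. For data in $\{0,1,-1\}$ we have proved only the version with $s\ge m-m^\beta$.
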